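# LOCAL CONVERGENCE OF TRUNCATED SQP WITH NONUNIQUE MULTIPLIERS: SHARP CONDITIONS UNDER SECOND-ORDER SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the truncated sequential quadratic programming (SQP) iteration of Izmailov and Solodov, with unit stepsize and no stabilization, near a solution whose Lagrange multipliers need not be unique. We consider trajectories with short primal steps and bounded dual iterates; under the Mangasarian–Fromovitz constraint qualification (MFCQ), boundedness is automatic. Assume second-order sufficiency for one multiplier, Lipschitz second derivatives, and a forcing function with $t^2\ll\varphi(t)\ll t$. We give necessary and sufficient conditions for the distance to the primal-dual solution set to converge one-, two-, or three-step superlinearly along all such trajectories. The three-step rate holds if and only if the quadratic form of the Lagrangian on the critical cone does not depend on the multiplier, and otherwise no multistep superlinear rate is guaranteed. If these forms are positive definite on the span of the critical cone and differ there by a factor of at most $\kappa$, the iteration converges linearly when $\kappa<2$, and it can cycle when $\kappa=2$. Under the same definiteness assumption and MFCQ, exact SQP and the linearly constrained Lagrangian method converge locally when $\kappa<8+2\sqrt{14}$. The convergence results are derived from a general perturbed SQP framework.

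**Key words.** sequential quadratic programming, truncation, nonunique multipliers, constant rank, multistep superlinear convergence

**AMS subject classifications.** 90C30, 90C55, 65K05

## 1. Introduction

This paper concerns the local behavior of truncated and perturbed sequential quadratic programming (SQP) when the Lagrange multiplier is not unique. Our main object is the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ x\ge0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $h:\mathbf R^n\to\mathbf R^l$. Write $y=(\lambda,\mu)$ and $u=(x,y)$, and set

$$L(x,y)=f(x)+\langle\lambda,h(x)\rangle-\langle\mu,x\rangle,\qquad \rho(u)=\|(\nabla L(x,y),\,h(x),\,\min\{\mu,x\})\|.$$

Given $u^k$, the *truncated SQP* (tSQP) iteration of Izmailov and Solodov [11] accepts any $u^{k+1}$ such that, with $\Delta^k=x^{k+1}-x^k$,

$$\begin{gathered}
\|\nabla L(x^k,y^{k+1})+\nabla^2L(x^k,y^k)\Delta^k+\beta h'(x^k)^{\rm T}(h(x^k)+h'(x^k)\Delta^k)\|\le\varphi(\rho(u^k)),\\
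\|h(x^k)+h'(x^k)\Delta^k\|\le\varphi(\rho(u^k)),\\
\mu^{k+1}\ge0,\quad x^{k+1}\ge0,\quad\langle\mu^{k+1},x^{k+1}\rangle=0.
\end{gathered}\tag{1.2}$$

Here $\beta\ge0$ is fixed, and the forcing function $\varphi\ge0$ satisfies $\varphi(0)=0$ and $\varphi(t)=o(t)$. This is [11, (4.46)], written in terms of the shifted multiplier denoted there by $\tilde\lambda^k$. The experiments in [11] use $\varphi(t)=t^{1.2}$, while $\varphi\equiv0$ gives exact SQP.

The main local results of [11], Theorems 4.3 and 4.4, establish superlinear convergence of (1.2) and of a wider class of perturbed methods. They assume the second-order sufficient condition (SOSC) and the strict Mangasarian–Fromovitz constraint qualification (SMFCQ), that is, uniqueness of the multiplier. These assumptions go back to Bonnans [2]. Uniqueness is retained in later extensions of exact SQP to other problem classes [13, 17]; see the recent account in [9].

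With nonunique multipliers, an exact SQP step may reduce the error by only a constant factor, as observed by Wright [18]. The usual response has been to change the method. Fischer [5] computes the multiplier from an additional quadratic program, and assumes the Mangasarian–Fromovitz constraint qualification (MFCQ) together with second-order, constant rank, and weak complementarity conditions. Wright [19] studies an inexact SQP framework under MFCQ, identifies the change in the multiplier as the obstacle to fast convergence, and analyzes variants that control it. These two papers are the closest to ours.

Stabilized SQP [18] converges superlinearly under SOSC alone [4]. Its subproblem is different, and its dual steps are of the order of the distance to the solution set, as the framework of [6] requires. The primal rate results of [3] assume that the primal-dual sequence converges. The tests (1.2) enforce neither property.

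We keep (1.2) unchanged and determine what can replace SMFCQ. Let $\bar x$ be a stationary point, $\mathcal M$ its multiplier set, $C$ its critical cone, and $H(y)=\nabla^2L(\bar x,y)$. Every point of $\{\bar x\}\times\mathcal M$ is a fixed point of the iteration, so we measure progress by the distance $d_k$ from $u^k$ to this set. We consider trajectories with short primal steps whose dual iterates stay in an arbitrary fixed ball. Under MFCQ, the latter restriction is automatic for a large ball. The dual iterates need not converge. Our results are the following.

* *Superlinear convergence.* Assume SOSC for one multiplier, Lipschitz second derivatives, and $\varphi(t)/t^2\to\infty$. For $p=1,2,3$, Theorem 4.3 gives a necessary and sufficient condition for $d_{k+p}=o(d_k)$ along all trajectories. For $p=3$, the condition is that $\langle H(y)\xi,\xi\rangle$ be independent of $y\in\mathcal M$ for each $\xi\in C$. If it fails, no larger $p$ works. The sufficient conditions of Theorem 3.2 need only noncriticality in place of SOSC. They cover SMFCQ with $p=1$ and a constant rank condition with $p=2$.

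* *A threshold for convergence.* Under the same assumptions on smoothness and on $\varphi$, suppose that the forms $H(y)$ are positive definite on $\operatorname{span}C$, and let $\kappa$ be their largest ratio there. If $\kappa<2$, then tSQP converges with linear rate at most $\kappa-1$ (Theorems 3.4 and 4.1). Neither the rate nor the threshold can be improved (Example 5.2). If $C$ is a subspace and $\kappa>(3+\sqrt5)/2$, there are always cycles arbitrarily close to the solution set (Theorem 4.4).

* *Exact subproblems.* Under MFCQ and the same definiteness assumption, exact SQP and the linearly constrained Lagrangian (LCL) method converge locally whenever $\kappa<8+2\sqrt{14}\approx15.48$ (Theorem 4.5). We do not claim that this constant is optimal.

Thus truncation, which preserves local convergence under SMFCQ, can destroy it under MFCQ. Our analysis is local and assumes the unit stepsize. It does not depend on the solver used to satisfy (1.2).

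Section 2 derives estimates for a single step. Section 3 treats the perturbed SQP framework. Section 4 applies it to tSQP, exact SQP, and LCL, and proves the converse statements. Section 5 contains examples.

Throughout, norms are Euclidean, and $\nabla$ and $\nabla^2$ refer to the variable $x$. The normal cone to a convex set $D$ at $z$ is $N_D(z)$, which is empty if $z\notin D$. The letter $\gamma$ stands for positive constants whose values may change between occurrences.

## 2. Auxiliary results

In sections 2 and 3 we work with the more general problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ g(x)\le0, \tag{2.1}$$

where $g:\mathbf R^n\to\mathbf R^m$. Problem (1.1) corresponds to $g(x)=-x$.

### 2.1. Setting and known facts

Put $c=(h,g)$, $K=\{0\}\times\mathbf R^m_-$, and $L(x,y)=f(x)+\langle y,c(x)\rangle$. Fix a stationary point $\bar x$, so that

$$\mathcal M=\{y\in N_K(c(\bar x))\mid\nabla L(\bar x,y)=0\}\ne\emptyset .$$

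We always assume that $f$ and $c$ are twice differentiable near $\bar x$ and that their second derivatives are continuous at $\bar x$. Hence

$$\theta(t)=t+\sup_{\|x-\bar x\|\le t}\big(\|f''(x)-f''(\bar x)\|+\|c''(x)-c''(\bar x)\|\big)$$

tends to zero with $t$. By *condition* (L) we mean the Lipschitz property $\theta(t)=O(t)$.

Let $J=c'(\bar x)$, with rows $J_i$. Let $E$ and $A$ be the index sets of the equality constraints and of the active inequality constraints. For any $y\in\mathcal M$, the critical cone can be written as

$$C=\{\xi\mid J_i\xi=0\text{ if }i\in E\text{ or }y_i>0;\ \ J_i\xi\le0\text{ for the other }i\in A\}.\tag{2.2}$$

We have $\langle f'(\bar x),\xi\rangle=0$ on $C$. Let $V=\operatorname{span}C$, and let $P$ be the orthogonal projector onto $V$. For $\zeta\in C$, the inclusion $v\in N_C(\zeta)$ means that $\langle v,\zeta\rangle=0$ and $\langle v,\xi\rangle\le0$ for all $\xi\in C$. In particular,

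$$N_C(\zeta)+V^\perp=N_C(\zeta).\tag{2.3}$$

SOSC holds at $y\in\mathcal M$ if $\langle H(y)\xi,\xi\rangle>0$ for all $\xi\in C\setminus\{0\}$. The multiplier $y$ is *noncritical* if $0\in H(y)\xi+N_C(\xi)$ only for $\xi=0$. SOSC implies noncriticality.

Fix $\bar y\in\mathcal M$ and a closed ball $Y$ of any positive radius centered at $\bar y$, and put $\mathcal M_Y=\mathcal M\cap Y$. Let $\hat y$ denote the projection of $y$ onto $\mathcal M$. Since projection is nonexpansive, $y\in Y$ implies $\hat y\in\mathcal M_Y$. Finally, set $d(u)=\operatorname{dist}(u,\{\bar x\}\times\mathcal M)$.

We use four known facts.

* **(F1)** The distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the violation of the system [10].
* **(F2)** If $y\in\mathcal M$ is noncritical, then $d(u)\le\gamma\rho(u)$ for all $u$ near $(\bar x,y)$ [12, Proposition 1.43]; see [8] for the case of SOSC. We need this only for problem (1.1).
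* **(F3)** MFCQ holds at $\bar x$ if and only if $\mathcal M$ is bounded [7].
* **(F4)** Let the functions in a problem of the form (2.1) depend on a parameter. Suppose that they and their first derivatives in $x$ are jointly continuous. If $\bar x$ is a strict local minimizer satisfying MFCQ for one value of the parameter, then any neighborhood of $\bar x$ contains a stationary point for all sufficiently close values. See [16] and the proof of [11, Theorem 4.1].

### 2.2. Estimates for a single step

Following [11], we say that $u^+=(x^+,y^+)$ is obtained from $u=(x,y)$ by a *step with perturbation* $\omega=(\omega_1,\omega_2)$ if

$$\begin{gathered}\nabla L(x,y^+)+\nabla^2L(x,y)(x^+-x)+\omega_1=0,\\ y^+\in N_K(z),\qquad z=c(x)+c'(x)(x^+-x)+\omega_2.\end{gathered}\tag{2.4}$$

For such a step we write

$$\xi=x-\bar x,\qquad \xi^+=x^+-\bar x,\qquad B=H(\hat y^+)-H(\hat y),$$

$$\varepsilon=\|\omega\|+\theta(d(u)+d(u^+))\,(\|\xi\|+\|\xi^+\|).$$

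**Lemma 2.1.** *For every step with $y\in Y$ and with $\|\xi\|+\|\xi^+\|+\|\omega\|$ small enough,*

$$\operatorname{dist}(y^+,\mathcal M)\le\gamma\|\nabla L(\bar x,y^+)\|,\qquad \|\nabla L(\bar x,y^+)\|\le\gamma\big((1+\|y^+\|)\|\xi\|+\|x^+-x\|+\|\omega\|\big).$$

*Proof.* The point $z$ is close to $c(\bar x)$, so $y^+\in N_K(z)\subset N_K(c(\bar x))$. The first inequality now follows from (F1). The second follows from the equation in (2.4) and the local Lipschitz continuity of $f'$ and $c'$. □

The next lemma reduces a step to a variational inequality on the critical cone. It requires neither a constraint qualification nor a second-order condition.

**Lemma 2.2.** *Consider a step with $y,y^+\in Y$ for which $t=d(u)+d(u^+)$ and $\|\omega\|$ are small enough. Put $v=\nabla L(\bar x,y^+)=J^{\rm T}(y^+-\hat y^+)$. Then there exists $\zeta\in C$ such that $v\in N_C(\zeta)$ and*

$$\|\xi^+-\zeta\|+\|H(\hat y)\zeta+B\xi+v\|\le\gamma\varepsilon.\tag{2.5}$$

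*If $\omega_2=0$, then also*

$$\langle(H(\hat y^+)-H(w))\xi,\ \xi-2\xi^+\rangle\le\gamma t\varepsilon\qquad\forall\,w\in\mathcal M_Y.\tag{2.6}$$

*Proof.* Let $I=\{i\mid z_i=0\}$. Then $E\subset I\subset E\cup A$, and $y^+$ is supported in $I$.

If an index set supports no element of $\mathcal M$, then the elements of $Y$ supported in it form a compact set disjoint from $\mathcal M$. There are finitely many index sets. Hence, for small $t$, some element of $\mathcal M$ is supported in $I$. Using this multiplier in (2.2), we see that $C$ contains the cone

$$F_I=\{\zeta\mid J_i\zeta=0,\ i\in I;\ \ J_i\zeta\le0,\ i\in A\setminus I\}.$$

Since $z=c(\bar x)+J\xi^++O(\varepsilon)$, fact (F1) gives $\zeta\in F_I$ with $\|\xi^+-\zeta\|\le\gamma\varepsilon$. For each $a\in C$ we have $\langle v,a\rangle=\langle y^+,Ja\rangle\le0$, with equality for $a=\zeta$. Thus $v\in N_C(\zeta)$.

By the mean-value theorem and the definition of $\theta$,

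$$\nabla L(x,y^+)=v+H(\hat y^+)\xi+O(\varepsilon),\qquad \nabla^2L(x,y)(x^+-x)=H(\hat y)(\xi^+-\xi)+O(\varepsilon).$$

Substituting these relations into (2.4) proves (2.5).

Now let $\omega_2=0$ and $w\in\mathcal M_Y$. A second-order expansion gives

$$z=c(\bar x)+J\xi^++c''(\bar x)[\xi,\xi^+-\xi/2]+O(t\varepsilon).$$

We have $\langle y^+,z\rangle=0\ge\langle w,z\rangle$, $\langle y^+-w,c(\bar x)\rangle=0$, and $J^{\rm T}(y^+-w)=v$. Therefore

$$0\le\langle y^+-w,z\rangle=\langle v,\xi^+\rangle+\langle(H(y^+)-H(w))\xi,\xi^+-\xi/2\rangle+O(t\varepsilon).$$

Since $v=O(t)$, we have $\langle v,\xi^+\rangle=\langle v,\xi^+-\zeta\rangle=O(t\varepsilon)$. Replacing $H(y^+)$ by $H(\hat y^+)$ also changes the right-hand side by $O(t\varepsilon)$. This proves (2.6). □

## 3. Local convergence of the perturbed SQP framework

Fix a nondecreasing function $\chi\ge0$ with $\chi(t)=o(t)$. A *$\delta$-trajectory* is a finite or infinite sequence $\{u^k\}$ generated by steps (2.4) whose perturbations $\omega^k$ and distances $d_k=d(u^k)$ satisfy

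$$y^k\in Y,\qquad d_k\le\delta,\qquad\|\omega^k\|\le\chi(d_k+d_{k+1}).\tag{3.1}$$

Section 3.3 replaces the requirement $d_k\le\delta$ by a bound on the primal steps. We put $\xi^k=x^k-\bar x$ and write $B_k$, $\varepsilon_k$, $\zeta^{k+1}$, $v^{k+1}$ for the quantities associated with the step from $u^k$ to $u^{k+1}$. All estimates in the following lemma are uniform in $k$ and in the trajectory.

**Lemma 3.1.** *Let all multipliers in $\mathcal M_Y$ be noncritical. If $\delta$ is small enough, every $\delta$-trajectory satisfies*

$$d_{k+1}\le\gamma d_k,\qquad\varepsilon_k=o(d_k),\tag{3.2}$$

$$\|\xi^{k+1}-P\xi^{k+1}\|\le\gamma\varepsilon_k,\qquad \|\xi^{k+1}\|\le\gamma(\|PB_k\xi^k\|+\varepsilon_k),\qquad d_{k+1}\le\gamma(\|B_k\xi^k\|+\varepsilon_k).\tag{3.3}$$

*If* (L) *holds and $\chi(t)=O(t^2)$, then $\varepsilon_k=O(d_k^2)$.*

*Proof.* The graph of $N_C$ is a closed cone and $\mathcal M_Y$ is compact. Noncriticality therefore implies

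$$\|\zeta\|+\|v\|\le\gamma\|H(w)\zeta+v\|\qquad\forall\,w\in\mathcal M_Y,\ \zeta\in C,\ v\in N_C(\zeta).\tag{3.4}$$

The first estimate in (3.3) follows from (2.5), because $\zeta^{k+1}\in V$. For the second, apply (3.4) to $\zeta^{k+1}$ and $v^{k+1}+B_k\xi^k-PB_k\xi^k$, which is allowed by (2.3), and use (2.5). For the third, apply (3.4) to $\zeta^{k+1}$ and $v^{k+1}$, and use (2.5) and the first inequality in Lemma 2.1.

The matrices $B_k$ are bounded, and $\varepsilon_k\le\chi(t)+t\theta(t)=o(t)$ for $t=d_k+d_{k+1}$. For small $\delta$, the third estimate thus gives $d_{k+1}\le\gamma d_k+\frac12(d_k+d_{k+1})$. This yields (3.2) and the last assertion. □

### 3.1. Superlinear convergence

The three estimates in (3.3) suggest three conditions, each imposed for all $y,y'\in\mathcal M$:

$$\text{(H1)}\ \ H(y')-H(y)=0;\qquad\text{(H2)}\ \ P(H(y')-H(y))=0;\qquad\text{(H3)}\ \ P(H(y')-H(y))P=0.$$

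Clearly SMFCQ $\Rightarrow$ (H1) $\Rightarrow$ (H2) $\Rightarrow$ (H3). Since $C$ is a convex cone, polarization shows that (H3) holds if and only if $\langle H(y)\xi,\xi\rangle$ is independent of $y\in\mathcal M$ for each $\xi\in C$. Under (H3), SOSC at one multiplier implies SOSC at all of them. By (2.3), the same is true of noncriticality.

**Theorem 3.2.** *Let $\bar y$ be noncritical, and let* (H$p$) *hold for some $p\in\{1,2,3\}$. Then there exist $\delta,\gamma>0$ such that every $\delta$-trajectory satisfies*

$$d_k\le\gamma\,2^{-k/p}d_0,\qquad d_{k+p}=o(d_k).$$

*If* (L) *holds and $\chi(t)=O(t^2)$, then $d_{k+p}=O(d_k^2)$. If $p\le2$ and an infinite $\delta$-trajectory has $\omega^k=o(\|\xi^k\|+\|\xi^{k+1}\|)$, then also $\|x^{k+1}-\bar x\|=o(\|x^k-\bar x\|)$.*

*Proof.* All multipliers are noncritical, so (3.3) applies.

Under (H1), we have $d_{k+1}=O(\varepsilon_k)$.

Under (H2), we have $\xi^{k+1}=O(\varepsilon_k)$, and hence $d_{k+2}=O(\varepsilon_k+\varepsilon_{k+1})$.

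Under (H3),

$$PB_{k+1}\xi^{k+1}=PB_{k+1}(\xi^{k+1}-P\xi^{k+1})=O(\varepsilon_k).$$

Hence $\xi^{k+2}=O(\varepsilon_k+\varepsilon_{k+1})$ and $d_{k+3}=O(\varepsilon_k+\varepsilon_{k+1}+\varepsilon_{k+2})$.

In each case, Lemma 3.1 gives the stated estimates of $d_{k+p}$, uniformly over trajectories. Reduce $\delta$ so that $d_{k+p}\le d_k/2$. Together with (3.2), this gives $d_k\le\gamma2^{-k/p}d_0$. Under the assumptions of the last assertion, $\|\xi^{k+1}\|\le\gamma\varepsilon_k=o(\|\xi^k\|+\|\xi^{k+1}\|)$, which implies $\xi^{k+1}=o(\|\xi^k\|)$. □

*Remark 3.1.* If $\mathcal M=\{\bar y\}$, the perturbation bounds of [11, Theorem 4.3] imply the one in (3.1). The localization condition $\|u^{k+1}-u^k\|\le\delta$ used there, combined with $d_k\le\gamma d_0$, keeps $d_{k+1}$ small by induction. The convergence and rate assertions of that theorem are therefore contained in the case $p=1$.

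The roles of (H2) and (H3) parallel those of one-sided and two-sided projected Hessian approximations in quasi-Newton theory [14, 15]. Here the Hessian is exact, and the discrepancy $B_k$ comes from the motion of the multiplier.

**Proposition 3.3.** *Let $I_+$ be the union of $E$ and the supports of all multipliers. If $c'_{I_+}(x)$ has constant rank near $\bar x$, then* (H2) *holds.*

*Proof.* The orthogonal projector $\Pi(x)$ onto $\ker c'_{I_+}(x)$ is continuous at $\bar x$. Let $\zeta\in C$, so that $\Pi(\bar x)\zeta=\zeta$ by (2.2). For $y,y'\in\mathcal M$, the vector $y'-y$ is supported in $I_+$ and satisfies $J^{\rm T}(y'-y)=0$. Thus, for every $\xi\in\mathbf R^n$ and small $t>0$,

$$\langle y'-y,\ (c'(\bar x+t\xi)-J)\,\Pi(\bar x+t\xi)\zeta\rangle=0.$$

Dividing by $t$ and letting $t\to0$ gives $\langle(H(y')-H(y))\xi,\zeta\rangle=0$. □

Property (H3) also arises in the theory of second-order necessary conditions. See [1] for constraint qualifications that imply it.

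### 3.2. Linear convergence

We now allow the quadratic form to depend on the multiplier, and assume that

$$\langle H(y)\xi,\xi\rangle>0\qquad\forall\,y\in\mathcal M_Y,\ \xi\in V\setminus\{0\}.\tag{3.5}$$

If $C$ is a subspace, for instance when some multiplier is strictly complementary, this is just SOSC on $\mathcal M_Y$. Let $\kappa$ be the least number in $[1,\infty)$ such that

$$\langle H(y')\xi,\xi\rangle\le\kappa\langle H(y)\xi,\xi\rangle\qquad\forall\,y,y'\in\mathcal M_Y,\ \xi\in V.\tag{3.6}$$

Both our upper and our lower bounds use the limiting form of (2.5). A *chain* consists of multipliers $w_k\in\mathcal M$ and vectors $a_k\in\mathbf R^n$, $k\ge0$, together with vectors $b_k$, $k\ge1$, such that

$$H(w_k)a_{k+1}+(H(w_{k+1})-H(w_k))a_k+b_{k+1}=0,\qquad a_{k+1}\in C,\quad b_{k+1}\in N_C(a_{k+1}).\tag{3.7}$$

**Theorem 3.4.** *Assume* (3.5), *and define $r$ in one of the following ways:*

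* (a) $r=\kappa-1$;
* (b) *$r=\sqrt\kappa-1/\sqrt\kappa$, provided that $\dim V=1$;*
* (c) *$r=\kappa/\sqrt{16\kappa-8}$, provided that only trajectories with $\omega_2^k=0$ for all $k$ are considered.*

*If $r<1$, then for each $r'\in(r,1)$ there exist $\delta,\gamma>0$ such that every $\delta$-trajectory satisfies $d_k\le\gamma(r')^kd_0$. If the trajectory is infinite, then $\limsup d_k^{1/k}\le r$.*

The condition $r<1$ means $\kappa<2$, $\kappa<(3+\sqrt5)/2$, and $\kappa<8+2\sqrt{14}$, respectively.

*Proof.* Fix $N\ge3$. Consider any sequence of trajectories $u^0,\dots,u^N$ to which Lemma 3.1 applies, with $0<d_0\to0$. By (3.2), we may pass to a subsequence along which

$$\hat y^k\to w_k\in\mathcal M_Y,\qquad\xi^k/d_0\to a_k,\qquad v^k/d_0\to b_k.$$

By (2.5), these limits form a chain. Lemma 3.1 gives

$$\|a_1\|\le\gamma,\qquad\limsup d_N/d_0\le\gamma\|a_{N-1}\|,\tag{3.8}$$

with $\gamma$ independent of $N$.

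Put $H_k=H(w_k)$ and $W_k=H_{k+1}-H_k$. On $V$, define the norms $|a|_k=\langle H_ka,a\rangle^{1/2}$, which are uniformly equivalent to the Euclidean norm. Let $1\le k<N$, so that $a_k,a_{k+1}\in C$. Multiplying (3.7) by $a_{k+1}$ and by $a_k$ gives

$$|a_{k+1}|_k^2=-\langle W_ka_k,a_{k+1}\rangle,\qquad\langle H_ka_k,a_{k+1}\rangle+\langle W_ka_k,a_k\rangle\ge0.\tag{3.9}$$

Choose a basis of $V$ in which the form $H_k$ is the identity and the form $H_{k+1}$ is diagonal, with entries $\sigma_i\in[1/\kappa,\kappa]$. Since $|1-\sigma_i|/\sqrt{\sigma_i}\le\sqrt\kappa-1/\sqrt\kappa$, the Cauchy–Schwarz inequality and (3.9) imply

$$|a_{k+1}|_k\le(\sqrt\kappa-1/\sqrt\kappa)\,|a_k|_{k+1}.\tag{3.10}$$

In case (a), we have $|a_k|_{k+1}\le\sqrt\kappa\,|a_k|_{k-1}$, and so $|a_{k+1}|_k\le r|a_k|_{k-1}$.

In case (b), write $|a|_k=q_k\|a\|$. Then (3.10) becomes $\|a_{k+1}\|/q_{k+1}\le r\|a_k\|/q_k$.

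In case (c), we show that $|a_{k+1}|_{k+1}\le r|a_k|_k$. If $a_k=0$, this follows from (3.9). Otherwise, rescale so that $|a_k|_k=1$, and put $\alpha=\langle H_ka_k,a_{k+1}\rangle$ and $\tau=|a_{k+1}|_k^2$. Passing to the limit in (2.6) with $w=\hat y^k$ gives $\langle W_ka_k,a_k-2a_{k+1}\rangle\le0$. Combining this with (3.9), we obtain

$$\alpha^2\le\tau\le-\tfrac12\langle W_ka_k,a_k\rangle\le\alpha/2.$$

In particular, $0\le\alpha\le1/2$. Also by (3.9), $\langle H_{k+1}a_k,a_{k+1}\rangle=\alpha-\tau$ and $|a_k|_{k+1}^2\ge1-\alpha$. Consequently,

$$\begin{aligned}
|a_{k+1}|_{k+1}^2&=|a_{k+1}-\alpha a_k|_{k+1}^2+2\alpha(\alpha-\tau)-\alpha^2|a_k|_{k+1}^2\\
&\le\kappa(\tau-\alpha^2)+2\alpha(\alpha-\tau)-\alpha^2(1-\alpha)\\
&\le\kappa\alpha/2-\kappa\alpha^2+\alpha^3\\
&\le\kappa\alpha/2-(\kappa-1/2)\alpha^2\ \le\ \frac{\kappa^2}{16\kappa-8}.
\end{aligned}$$

The second inequality uses $\tau\le\alpha/2$ and $\kappa\ge2\alpha$.

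In all three cases, $\|a_{N-1}\|\le\gamma r^{N-2}\|a_1\|$. The sequence of trajectories was arbitrary, so (3.8) shows that

$$d_N\le\gamma_*r^{N-2}d_0+o(d_0)$$

uniformly over trajectories, with $\gamma_*$ independent of $N$. Choose $N$ such that $\gamma_*r^{N-2}<(r')^N$, and then choose $\delta$ such that $d_{k+N}\le(r')^Nd_k$ on every $\delta$-trajectory. Together with (3.2), this proves the first assertion. Applying it to tails of the trajectory, with $r'$ arbitrarily close to $r$, proves the second. □

### 3.3. Localization

Nonconvex subproblems can have distant stationary points, so some localization is needed. For specific methods we use

$$\|x^{k+1}-x^k\|\le\delta,\qquad y^k\in Y\qquad\text{for all }k.\tag{3.11}$$

**Proposition 3.5.** *Consider a method whose steps satisfy $\|\omega\|\le\chi_0(d(u)+\|x^+-x\|)$ whenever $y\in Y$ and the argument of $\chi_0$ is small. Here $\chi_0$ is nondecreasing and $\chi_0(t)=o(t)$. Put $\chi(t)=\chi_0(2t)$, and suppose that the $\delta_1$-trajectories of the method satisfy $d_k\le\gamma_1d_0$ for some $\delta_1,\gamma_1>0$.*

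*Then there exists $\delta>0$ such that any finite or infinite sequence of its iterates satisfying* (3.11), *with $d_0$ small enough, is a $\delta_1$-trajectory. If $\mathcal M\subset\operatorname{int}Y$, the condition $y^k\in Y$ in* (3.11) *holds automatically.*

*Proof.* Suppose that $u^0,\dots,u^k$ is a $\delta_1$-trajectory. Then $d_k\le\gamma_1d_0$, and Lemma 2.1 gives

$$\operatorname{dist}(y^{k+1},\mathcal M)\le\gamma\big((1+\|y^{k+1}\|)d_0+\delta\big).$$

If $y^{k+1}\in Y$, it follows that $d_{k+1}=O(d_0+\delta)$. If $\mathcal M\subset\operatorname{int}Y$, the same estimate follows from $\|y^{k+1}\|\le\max_{y\in\mathcal M}\|y\|+\operatorname{dist}(y^{k+1},\mathcal M)$, and it implies $y^{k+1}\in Y$. Thus $d_{k+1}\le\delta_1$ when $\delta$ and $d_0$ are small. Finally, $\|\omega^k\|\le\chi_0(2d_k+d_{k+1})\le\chi(d_k+d_{k+1})$, which completes the induction. □

## 4. Local convergence of tSQP, exact SQP, and LCL methods

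We call a method *locally convergent relative to $Y$* if there exists $\delta>0$ with the following property. For every $u^0$ with $y^0\in Y$ and $d(u^0)$ small enough, the method has an infinite trajectory satisfying (3.11), and $d_k\to0$ along every such trajectory. In sections 4.1 and 4.2, the problem is (1.1).

### 4.1. Sufficient conditions for tSQP

**Theorem 4.1.** *Let $\beta\ge0$ and $\varphi(t)=o(t)$. Assume the hypotheses of Theorem 3.2, or those of Theorem 3.4*(a) *or* (b) *with $r<1$. Assume also one of the following:*

* (i) *condition* (L) *holds and $\varphi(t)\ge\gamma_0t^2$ for small $t$, where $\gamma_0$ is a sufficiently large constant depending on the problem, $Y$, and $\beta$;*
* (ii) *MFCQ holds, $\mathcal M\subset\operatorname{int}Y$, and SOSC holds at $\bar y$.*

*Then tSQP is locally convergent relative to $Y$. In the setting of Theorem 3.2, we have $d_{k+p}=o(d_k)$, and $d_{k+p}=O(d_k^2)$ if* (L) *holds and $\varphi(t)=O(t^2)$. In the setting of Theorem 3.4, we have $\limsup d_k^{1/k}\le r$. In case* (ii), *the restriction $y^k\in Y$ can be omitted.*

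*Proof.* For $y\in Y$ and $x$ near $\bar x$, a tSQP step is a step (2.4) with $\|\omega\|\le\gamma\varphi(\rho(u))$, and $\rho(u)\le\gamma d(u)$. Hence Proposition 3.5 applies with $\chi_0(t)=\gamma\sup_{s\le\gamma t}\varphi(s)$. It remains to show that an admissible step exists whenever $y\in Y$ and $d(u)$ is small.

In case (i), take $u^+=(\bar x,\hat y)$. Both residuals in (1.2) are $O(d(u)^2)$. By (F2) and the compactness of $\mathcal M_Y$, they are $O(\rho(u)^2)$. The tests therefore hold if $\gamma_0$ is large.

In case (ii), SOSC holds at every $w\in\mathcal M$. At $u=(\bar x,w)$, the point $\bar x$ is stationary for the exact quadratic subproblem and satisfies MFCQ and SOSC for it. Apply (F4), with the data of the quadratic program as the parameter, and use the compactness of $\mathcal M$. For small $d(u)$, this gives an exact step with $\|x^+-x\|\le\delta$. Such a step satisfies (1.2). □

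### 4.2. Necessary conditions for tSQP

In this subsection we assume that

$$\text{(L) holds},\qquad\varphi(t)=o(t),\qquad\varphi(t)/t^2\to\infty\ \text{ as }t\to0+.\tag{4.1}$$

This covers $\varphi(t)=t^q$ for $1<q<2$. Under (4.1), chains give rise to actual tSQP iterates.

Let $w\in\mathcal M$, $a\in C$, and $b\in N_C(a)$. Call $\eta$ a *lifting* of $(w,a,b)$ if

$$J^{\rm T}\eta=b,\qquad w+t\eta\in N_K(c(\bar x)+tJa)\quad\text{for all small }t>0.$$

A lifting always exists. Indeed, apply the formula for the normal cone of a polyhedron to (2.2) with $y=w$. It gives $b=J^{\rm T}\eta$, where $\eta_i=0$ for inactive constraints, and where $\eta_i\ge0$ and $\eta_iJ_ia=0$ for all $i\in A$ with $w_i=0$. This $\eta$ has the required properties.

**Lemma 4.2.** *Assume* (4.1). *Let* (3.7) *hold for some $k$, with $w_k$ noncritical. Let $\eta_{k+1}$ be a lifting of $(w_{k+1},a_{k+1},b_{k+1})$, and let $\eta_k$ be any vector with $(a_k,J^{\rm T}\eta_k)\ne0$. Define*

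$$u_j(t)=(\bar x+ta_j,\ w_j+t\eta_j),\qquad j=k,\,k+1.\tag{4.2}$$

*Then, for all small $t>0$, we have $d(u_k(t))\ge t/\gamma$, and the pair $u_k(t)$, $u_{k+1}(t)$ satisfies* (1.2) *with strict inequality in both residual tests.*

*Proof.* The map $y\mapsto J^{\rm T}y$ is constant on $\mathcal M$, so

$$t\|J^{\rm T}\eta_k\|\le\|J\|\operatorname{dist}(w_k+t\eta_k,\mathcal M).$$

Also $d(u_k(t))\ge t\|a_k\|$. Hence $d(u_k(t))\ge t/\gamma$. By (F2), $\rho(u_k(t))$ lies between two positive multiples of $t$, and therefore $\varphi(\rho(u_k(t)))/t^2\to\infty$.

Since $h'(\bar x)a_{k+1}=0$, the second residual in (1.2) is $O(t^2)$. By (L), the vector in the first test equals

$$t\big(b_{k+1}+H(w_{k+1})a_k+H(w_k)(a_{k+1}-a_k)\big)+O(t^2),$$

which is $O(t^2)$ by (3.7). The last line of (1.2) follows from the definition of a lifting, because the bounds are affine. □

The iterates of (1.2) satisfy complementarity exactly, which restricts the directions in which they approach $\bar x$. For $y=(\lambda,\mu)\in\mathcal M$, put

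$$D(y)=\{\xi\mid\xi_i\ge0\text{ if }\bar x_i=0,\ \ \xi_i=0\text{ if }\mu_i>0\}.$$

Note that $C\subset D(y)$. Consider the following conditions, each imposed for all $y,y'\in\mathcal M$:

* **(T1)** $(H(y')-H(y))\xi=0$ for all $\xi\in D(y)$;
* **(T2)** $\langle(H(y')-H(y))\xi,\zeta\rangle\ge0$ for all $\xi\in D(y)$ and $\zeta\in C$;
* **(T3)** $\langle(H(y')-H(y))\xi,\xi\rangle=0$ for all $\xi\in C$.

We have (T1) $\Rightarrow$ (T2) $\Rightarrow$ (T3) $\Leftrightarrow$ (H3). Each (H$p$) implies (T$p$), and the two coincide when no bound is active. Our main result is the following.

**Theorem 4.3.** *Let $\bar x$ be a stationary point of* (1.1) *satisfying SOSC for some multiplier $\bar y$. Let $\beta\ge0$, and assume* (4.1). *For each $p\in\{1,2,3\}$, the following are equivalent:*

* (a) *condition* (T$p$) *holds;*
* (b) *tSQP is locally convergent relative to every ball $Y$ centered at $\bar y$, and $d_{k+p}=o(d_k)$ along all the corresponding trajectories.*

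*If* (T3) *fails, then* (b) *fails for every integer $p\ge1$.*

*Proof. Sufficiency.* Each (T$p$) implies (H3). Thus SOSC holds at all multipliers, and Theorem 4.1 gives local convergence and settles the case $p=3$.

For $p=1,2$, since $Y$ is compact, it suffices to prove the rate along any subsequence for which $y^k\to w\in\mathcal M_Y$. For large $k$ in this subsequence, complementarity in (1.2) gives $\xi^k\in D(w)$. Moreover,

$$B_k\xi^k=(H(\hat y^{k+1})-H(w))\xi^k+o(d_k).$$

Under (T1) the right-hand side is $o(d_k)$, and (3.3) gives $d_{k+1}=o(d_k)$. Under (T2), multiplying the second vector in (2.5) by $\zeta^{k+1}$ gives

$$\langle H(\hat y^k)\zeta^{k+1},\zeta^{k+1}\rangle\le o(d_k)\|\zeta^{k+1}\|.$$

By SOSC and (2.5), $\xi^{k+1}=o(d_k)$. Then (3.2) and (3.3) give $d_{k+2}=o(d_k)$.

*Necessity.* We first construct a chain such that

$$a_0\in D(w_0),\qquad(a_p,b_p)\ne0,\qquad\text{SOSC holds at }w_0,\dots,w_p.\tag{4.3}$$

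If SOSC holds at $w_k$, then for any $a_k$ and $w_{k+1}$ we can satisfy (3.7) by taking $a_{k+1}$ to be a global minimizer of

$$\tfrac12\langle H(w_k)a,a\rangle+\langle(H(w_{k+1})-H(w_k))a_k,a\rangle\quad\text{over }a\in C.$$

Given $w,w'\in\mathcal M$, both satisfying SOSC, put $W=H(w')-H(w)$ and $w_k=w+k\tau(w'-w)$ with $0<\tau\le1/p$. Generate $a_1,\dots,a_p$ from $a_0$ by this minimization. The resulting chain has the property

$$\langle Wa_k,\zeta\rangle<0\text{ for some }\zeta\in C\quad\Longrightarrow\quad\langle Wa_k,a_{k+1}\rangle<0,\tag{4.4}$$

because the premise makes the minimal value negative.

Suppose first that (T3) fails, and let $p$ be arbitrary. For some $a_0\in C$, the affine function $y\mapsto\langle H(y)a_0,a_0\rangle$ is nonconstant on the convex set $\mathcal M$. It is then nonconstant on every neighborhood of $\bar y$ in $\mathcal M$. We can thus choose $w,w'$ satisfying SOSC with $\langle Wa_0,a_0\rangle<0$. By (4.4), $\langle Wa_0,a_1\rangle<0$. Since $W$ is symmetric, we can apply (4.4) repeatedly with $\zeta=a_{k-1}$. This gives $\langle Wa_k,a_{k+1}\rangle<0$ for all $k<p$, so $a_p\ne0$.

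Suppose next that (T3) holds, so that SOSC holds on all of $\mathcal M$. If $p=1$ and (T1) fails, choose $w,w'$ and $a_0\in D(w)$ with $Wa_0\ne0$. Then $(a_1,b_1)\ne0$ by (3.7). If $p=2$ and (T2) fails, choose them so that the premise of (4.4) holds for $k=0$. Then $\langle a_0,Wa_1\rangle<0$, so $Wa_1\ne0$ and $(a_2,b_2)\ne0$. This establishes (4.3) in every case.

By SOSC, $a_k=0$ forces $(a_{k+1},b_{k+1})=0$. Hence $a_k\ne0$ for $k<p$. Extend the chain by one step with $w_{p+1}=w_0$. If $(a_{p+1},b_{p+1})\ne0$, append $w_{p+2}=w_0$ and $(a_{p+2},b_{p+2})=0$. The chain now ends at an index $N$ with $w_N=w_0$ and $(a_N,b_N)=0$.

Take a ball $Y$ containing all $w_k$ in its interior. Put $\eta_0=\eta_N=0$, and choose liftings $\eta_k$ for $0<k<N$. By Lemma 4.2, for all small $t$ the points

$$u_0(t),\ u_1(t),\ \dots,\ u_N(t)=(\bar x,w_0)$$

are successive tSQP iterates that pass the residual tests strictly.

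As $t'\to0+$, the point $u_0(t')$ tends to $(\bar x,w_0)$. It satisfies the last line of (1.2), since $a_0\in D(w_0)$. We may therefore replace $u_N(t)$ by $u_0(t')$ for some $t'\in(0,t/2]$. Repeating this construction gives an infinite tSQP trajectory and numbers $t_i\to0$ such that

$$d_{iN}=t_i\|a_0\|,\qquad d_{iN+p}\ge t_i/\gamma.$$

By taking $t_0$ small, we can make $d_0$ arbitrarily small and satisfy (3.11) for any prescribed $\delta$. Thus (b) fails. □

*Remark 4.1.* The number $\tau$ in the proof can be arbitrarily small. Hence the conditions (T$p$) remain necessary if (3.11) is supplemented by the primal-dual localization condition $\|u^{k+1}-u^k\|\le\delta$ of [11].

The next result bounds the worst-case linear rate from below.

**Theorem 4.4.** *Assume* (4.1) *and* (3.5), *and let $C$ be a subspace. Let $0<r<\sqrt\kappa-1/\sqrt\kappa$ and $r\le1$. Then there are tSQP trajectories with $y^k\in Y$ and with $\sup_kd_k$ arbitrarily small, along which $\|x^k-\bar x\|$ and $d_k$ lie between positive multiples of $r^k$. For $r=1$, these trajectories are periodic. In particular, if $\kappa>(3+\sqrt5)/2$, then tSQP is not locally convergent relative to $Y$.*

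*Proof.* The function

$$\sigma(w,w')=\max_{\xi\in C\setminus\{0\}}\frac{\langle H(w')\xi,\xi\rangle}{\langle H(w)\xi,\xi\rangle}$$

is continuous on $\mathcal M_Y\times\mathcal M_Y$. It equals $1$ on the diagonal, and its maximum is $\kappa$. The set $\mathcal M\cap\operatorname{int}Y$ is convex and dense in $\mathcal M_Y$. It therefore contains $w,w'$ for which $\sigma=\sigma(w,w')$ satisfies $\sqrt\sigma-1/\sqrt\sigma=r$. A maximizer $a_0$ of the quotient satisfies $PH(w')a_0=\sigma PH(w)a_0$. Define

$$w_k=w,\quad a_{k+1}=(1-\sigma)a_k\quad(k\text{ even}),\qquad w_k=w',\quad a_{k+1}=(1-1/\sigma)a_k\quad(k\text{ odd}).$$

The vectors $b_{k+1}$ determined by the equation in (3.7) belong to $C^\perp=N_C(a_{k+1})$, so this is a chain.

Since $(1-\sigma)(1-1/\sigma)=-r^2$, we have $(a_{k+4},b_{k+4})=r^4(a_k,b_k)$ for $k\ge1$. Choose liftings with $\eta_{k+4}=r^4\eta_k$. The points (4.2) then satisfy $u_{k+4}(t)=u_k(r^4t)$. By Lemma 4.2, the steps with $k=1,\dots,4$ satisfy (1.2) for all $t$ in some interval $(0,\bar t\,]$. Since $r\le1$, so do all later steps. For small $t$, the sequence $\{u_k(t)\}_{k\ge1}$ has the required properties. □

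When $C$ is a line, Theorems 4.1 and 4.4 match. Under (4.1) and (3.5), if $\kappa<(3+\sqrt5)/2$, the supremum of $\limsup d_k^{1/k}$ over local trajectories is exactly $\sqrt\kappa-1/\sqrt\kappa$.

*Remark 4.2.* The cycles above use dual steps that are not small. If a sufficiently small bound on $\|y^{k+1}-y^k\|$ were imposed in addition to (1.2), then (3.3) would give $d_{k+1}\le d_k/2$ locally, whatever the value of $\kappa$.

### 4.3. Exact SQP and the LCL method

Exact SQP for (2.1) consists of the steps (2.4) with $\omega=0$. The LCL method for (1.1) takes $x^{k+1}$ to be a stationary point of

$$\begin{aligned}&\text{minimize}&&f(x)+\langle\lambda^k,h(x)\rangle+\tfrac\beta2\|h(x)\|^2\\&\text{subject to}&&h(x^k)+h'(x^k)(x-x^k)=0,\quad x\ge0,\end{aligned}$$

with an associated multiplier $(\lambda^{k+1}-\lambda^k,\mu^{k+1})$. Here $\beta\ge0$ is fixed.

**Theorem 4.5.** *Let MFCQ hold at $\bar x$, and take $Y$ with $\mathcal M\subset\operatorname{int}Y$. Exact SQP for* (2.1) *and LCL for* (1.1) *are locally convergent, with no restriction imposed on the dual iterates, in each of the following cases.*

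* (a) *SOSC holds for some multiplier, and* (H$p$) *holds for some $p\in\{1,2,3\}$. Then $d_{k+p}=o(d_k)$, and $d_{k+p}=O(d_k^2)$ under* (L). *If $p\le2$, then also $\|x^{k+1}-\bar x\|=o(\|x^k-\bar x\|)$.*
* (b) *Condition* (3.5) *holds and $\kappa<8+2\sqrt{14}$. Then $\limsup d_k^{1/k}\le\kappa/\sqrt{16\kappa-8}<1$.*

*Proof.* An LCL step, with $\Delta=x^+-x$, satisfies (2.4) with $\omega_2=0$ and

$$\omega_1=\nabla L(x^+,\lambda,\mu^+)-\nabla L(x,\lambda,\mu^+)-\nabla^2L(x,y)\Delta+\beta h'(x^+)^{\rm T}h(x^+).$$

The Hessian of $L$ does not depend on $\mu$, and $h(x^+)=O(\|\Delta\|^2)$. Hence $\|\omega_1\|\le\gamma\,\theta(d(u)+\|\Delta\|)\|\Delta\|$. For both methods we may thus take $\chi_0(t)=\gamma t\theta(t)$. Convergence and the rates follow from Proposition 3.5 together with Theorem 3.2 or Theorem 3.4(c).

In both cases SOSC holds at all multipliers. Exact SQP steps therefore exist by the argument used for Theorem 4.1(ii). For LCL, let $u=(\bar x,w)$ with $w=(\lambda,\mu)\in\mathcal M$. Then $\bar x$ is stationary for the subproblem, with multiplier $(0,\mu)$, critical cone $C$, and Hessian $H(w)+\beta h'(\bar x)^{\rm T}h'(\bar x)$. It satisfies MFCQ and SOSC for the subproblem. Existence again follows from (F4) and the compactness of $\mathcal M$. □

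By Proposition 3.3, the primal iterates of unmodified SQP thus converge Q-superlinearly under MFCQ, SOSC, and the constant rank condition. This conclusion needs neither the additional subproblem of [5] nor the working sets of [19].

Under MFCQ, condition (H2) is also necessary if exact SQP is to make superlinear primal progress from every nearby point.

**Proposition 4.6.** *Let MFCQ hold at $\bar x$. Suppose that, for each $y\in\mathcal M$ and $a\in\mathbf R^n$, there are exact SQP steps from $(\bar x+ta,y)$ with $x^+-\bar x=o(t)$ as $t\to0+$. Then* (H2) *holds.*

*Proof.* Take $Y$ with $\mathcal M\subset\operatorname{int}Y$. Lemma 2.1 and the boundedness of $\mathcal M$ give $d(u^+)=O(t)$, so Lemma 2.2 applies with $\varepsilon=o(t)$. Along some sequence $t\to0$, we have $\hat y^+\to y'\in\mathcal M$. Dividing (2.5) by $t$ and (2.6) by $t^2$, we obtain in the limit

$$\langle(H(y')-H(y))a,\zeta\rangle\ge0\quad\forall\,\zeta\in C,\qquad\langle H(y')a,a\rangle\le\langle H(w)a,a\rangle\quad\forall\,w\in\mathcal M.$$

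The set $H(\mathcal M)$ is a polytope of symmetric matrices. For $a$ outside finitely many proper quadrics, its vertices $G$ give distinct values of $\langle Ga,a\rangle$. For such $a$, this linear function has a unique minimizer $G_a=G_{-a}$ on $H(\mathcal M)$, and $H(y')=G_a$.

Applying the first inequality to $a$ and to $-a$ gives $P(G_a-H(y))a=0$ for every $y\in\mathcal M$. Thus $PH(y)a$ is independent of $y\in\mathcal M$ for a dense set of vectors $a$, which proves (H2). □

## 5. Examples

Throughout this section, $\varphi$ satisfies (4.1). The first example shows that all the alternatives in Theorem 4.3 occur.

*Example 5.1.* Let $\xi=x-(1,1)$, and consider (1.1) with

$$f(x)=\xi_1^2+\xi_2^2,\qquad h(x)=(\xi_1,\ \xi_1+\psi(\xi)),$$

where $\psi$ is one of the monomials below. At $\bar x=(1,1)$, the bounds are inactive, $\mathcal M=\{(\lambda,0)\mid\lambda_1+\lambda_2=0\}$, and $C=\{\xi\mid\xi_1=0\}$. SOSC holds at $\bar y=0$, and $H(y)-H(0)=\lambda_2\psi''(0)$. The least $p$ for which statement (b) of Theorem 4.3 holds is as follows.

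| $\psi(\xi)$ | $\xi_1^3$ | $\xi_1^2$ | $\xi_1\xi_2$ | $\xi_2^2$ |
|---|---|---|---|---|
| least $p$ | 1 | 2 | 3 | none |

In the first two cases, the linearized constraints are inconsistent whenever $\xi_1\ne0$. Exact SQP is undefined at these points, whereas the truncated iteration is well defined and converges.

The second example shows that Theorem 3.4(a) is sharp for tSQP, even under MFCQ and strict complementarity.

*Example 5.2.* Let $1<\kappa\le2$, and put

$$G_0=\operatorname{diag}(1,\kappa,\kappa^2),\qquad G_1=\operatorname{diag}(\kappa^2,1,\kappa),\qquad G_2=\operatorname{diag}(\kappa,\kappa^2,1).$$

In the variables $x=(z,\tau,s)\in\mathbf R^3\times\mathbf R\times\mathbf R^3$, consider the problem

$$\begin{aligned}&\text{minimize}&&\tau\\&\text{subject to}&&\tfrac12\langle G_jz,z\rangle-\tau+s_j=0,\quad j=0,1,2,\\&&&z_0+z_1+z_2=0,\quad s\ge0.\end{aligned}$$

Adding the inactive bounds $z_i\ge-1$ and $\tau\ge-1$ and shifting the variables puts it in the form (1.1).

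The solution is $\bar x=0$. Its multipliers are parametrized by the unit simplex: $\lambda_j=\mu_{s_j}\ge0$ for $j=0,1,2$, these three numbers sum to $1$, and all other components vanish. Thus MFCQ holds, and a strictly complementary multiplier exists. Take $Y$ with $\mathcal M\subset\operatorname{int}Y$. We have

$$C=\{(z,0,0)\mid z_0+z_1+z_2=0\},$$

and the only nonzero block of $H(y)$ is $\sum_{j=0}^2\lambda_jG_j$. On $C$,

$$\kappa\langle G_1z,z\rangle-\langle G_0z,z\rangle=(\kappa^3-1)z_0^2,\qquad\kappa\langle G_0z,z\rangle-\langle G_1z,z\rangle=(\kappa-1)(z_1-\kappa z_2)^2.$$

By cyclic symmetry and convexity, the constant defined by (3.6) is exactly $\kappa$.

Put $e_0=(1,0,-1)$, $e_1=(-1,1,0)$, and $e_2=(0,-1,1)$. With indices taken modulo $3$, direct calculation gives

$$(\kappa-1)G_ke_{k+1}+(G_{k+1}-G_k)e_k=\kappa(\kappa-1)(1,1,1).$$

The right-hand side is orthogonal to the plane $z_0+z_1+z_2=0$. Let $w_k$ be the vertex of $\mathcal M$ corresponding to $G_k$, and let $a_k=(\kappa-1)^k(e_k,0,0)$. These form a chain with $(a_{k+3},b_{k+3})=(\kappa-1)^3(a_k,b_k)$ for $k\ge1$.

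Choose the liftings with the same scaling, so that $u_{k+3}(t)=u_k((\kappa-1)^3t)$. Lemma 4.2, applied to three consecutive steps, then gives for every small $t>0$ an infinite tSQP trajectory with

$$\|x^k-\bar x\|=\sqrt2\,t\,(\kappa-1)^k,\qquad k\ge1.$$

For $\kappa<2$, this attains the rate in Theorem 3.4(a). For $\kappa=2$, it is a cycle of period three arbitrarily close to the solution set, although exact SQP is locally convergent on the same problem by Theorem 4.5(b).
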